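# A Genetic Algorithm With Uniform Crossover Is an Approximation Scheme for Vertex Cover on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Even on bipartite graphs and with restarts, the (1+1)-EA can miss the minimum vertex cover by a factor close to two. It is proved that a population with crossover overcomes this barrier on every bipartite graph. The algorithm is the simple genetic algorithm, with one bit per node, fitness-proportional selection, uniform crossover and bitwise mutation. For every fixed ε > 0 and every large enough number n of nodes, it finds a (1+ε)-approximate cover in $n^{O(1/\varepsilon)}$ fitness evaluations with probability at least $1-2^{-n}$. The population size, the inverse mutation rate and the penalty for an uncovered edge are large polynomials that depend only on n and ε. If the run starts from the full cover, all parameters are static. Any other initial population is allowed if the run begins with a phase that selects for feasibility alone. This second guarantee depends on crossover: without it, the same algorithm has an initial population from which it stays at ratio $\Omega(\sqrt n)$ for $2^{\Omega(\sqrt n)}$ generations.**

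***Index Terms*—Approximation scheme, bipartite graphs, crossover, genetic algorithms, runtime analysis, vertex cover.**

## I. Introduction

Evolutionary algorithms (EAs) are usually run with a population and a crossover operator, while most of their approximation guarantees concern mutation alone. Vertex cover illustrates this gap. Khuri and Bäck [2] reported good experimental results for a genetic algorithm (GA) with one bit per node and a penalty for uncovered edges. Oliveto, He and Yao [1] then analyzed random local search (RLS) and the (1+1)-EA with this encoding. On their instance class $B_{h,l}$, both algorithms, started from the full cover, stay at an approximation ratio close to two with overwhelming probability. Restarts therefore do not help. Their paper ends by asking whether populations and crossover can remove such difficulties.

All the hard instance classes in [1] are bipartite. Minimum covers of bipartite graphs can be computed in polynomial time, so these failures are caused by the search method and not by the hardness of the problem. Accepting worse solutions does not repair them. There are bipartite graphs on which simulated annealing, started from the empty independent set and using any temperature schedule, finds only a vanishing fraction of a maximum independent set in polynomial time [3].

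This paper answers the question of [1] for all bipartite graphs at once, as far as approximation is concerned. With suitable parameters, the simple GA is a polynomial-time randomized approximation scheme for bipartite vertex cover, and hence for bipartite independent set. It uses no repair operator, no diversity mechanism and no additional objective, and it is not given the bipartition.

The proof also identifies the mechanism. Crossover keeps the bits nearly independent, so the population is described by the frequency with which each node is left out of the cover. Mutation pushes these frequencies away from zero, and the penalty pushes them down. When the two forces balance, the negative *logarithms* of the frequencies encode a nearly optimal solution of the linear programming relaxation. Selection for small covers then rounds this solution, and sampling noise breaks the ties. The central step is to show that the rounding loses almost nothing, although nodes may change direction many times while it takes place.

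The result concerns what the standard operators can achieve in polynomial time. The degree of the polynomial is very large, the mutation rate is far below $1/n$, and the penalty is larger than the customary one. No claim is made about the parameter values used in practice.

Section II defines the algorithm and discusses earlier work. Section III proves the approximation guarantee. Section IV shows that the guarantee for arbitrary initial populations fails without crossover. Section V concludes.

## II. Preliminaries

### A. Vertex Cover Problem and the Algorithm

Let $G=(V,E)$ be a graph with $n$ nodes and at least one edge, and let $N(v)$ be the set of neighbors of $v$. An *individual* is a set $C\subseteq V$, stored as a bit string. Let $U(C)$ be the number of edges with no endpoint in $C$. The set $C$ is a *cover* if $U(C)=0$. Throughout, $C^*$ is a minimum cover and $\tau=|C^*|\ge1$.

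Fix $\varepsilon\in(0,1]$ and a large absolute constant $c$, taken to be a multiple of 100. The parameters are

$$K=20+\lceil 23/\varepsilon\rceil,\qquad A=n^K,\qquad p=A^{-c},\qquad \mu=p^{-2}.$$

The fitness, which is to be maximized, is

$$f(C)=1-p\,\bigl(s|C|+A\,U(C)\bigr),\qquad s=50n .$$

It is positive. Like the penalty function of [1], [2], it orders individuals first by the number of uncovered edges and then by size. Subtracting a cost from a constant is the textbook way to use proportional selection for minimization [4].

The *simple GA* keeps a population of $\mu$ individuals. The next generation consists of $\mu$ offspring, each created independently as follows.

1. Two parents are drawn independently, with probabilities proportional to $f$.
2. Each bit is copied from one of the two parents, chosen by an independent fair coin.
3. Each bit is flipped independently with probability $p$.

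Two ways of starting the run are considered.

- The *static GA* starts with $\mu$ copies of the full cover $V$ and never changes a parameter.
- The *warm-up GA* starts with an arbitrary population, for example a uniformly random one. It uses $s=0$ in the first $p^{-1}+p^{-3/2}$ generations and $s=50n$ afterward.

Asymptotic notation refers to $n\to\infty$ with $\varepsilon$ fixed and is uniform over graphs. Inequalities are claimed for large enough $n$. The symbol $O^*(X)$ denotes a quantity of absolute value at most $A^dX$, where $d$ is an absolute constant that depends on neither $c$ nor $\varepsilon$. For vectors and matrices it is meant entrywise. Only finitely many such exponents $d$ occur, and $c$ is chosen so large that every term $O^*(p^{0.01})$ below is $o(1)$. Finally, $\|\cdot\|$ is the maximum norm and $\ln^+x=\max(0,\ln x)$.

### B. Related Work

A single run of the (1+1)-EA can be trapped far from the optimum of a complete bipartite graph [5]. Started from the full cover, RLS builds a random greedy maximal independent set, whose complement is a 2-approximation in expectation [6]. EAs with suitable edge-based representations also reach the factor two [7]. Fixed-parameter results are known for multiobjective EAs, some of which receive the value of the linear relaxation as an objective [8], and for random planted instances [9]. For maximum matching, which is the dual problem on bipartite graphs, the (1+1)-EA is already an approximation scheme [10].

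Populations without crossover were studied on particular vertex cover instances in [11], and island models with crossover in [12]. Crossover is also known to help on jump functions [13], the Ising model on trees [14], shortest paths [15] and closest string [16]. To the best of my knowledge, no fixed ratio below two was known on all bipartite graphs for a polynomial-time EA with standard operators that sees only $|C|$ and $U(C)$.

Several ingredients of the proof come from other areas.

- The near independence of the bits under weak selection is classical in population genetics [17], and the potential $\Phi$ used below is essentially Wright's [18]. Algorithmic readings of these dynamics appear in [19], [20].
- The convex part of $\Phi$ is closely related to the objective of matrix scaling. Scaling can test for perfect matchings [21], find violations of Hall's condition [22] and approximate maximum matchings [23]. Those algorithms use the bipartition, and the sets in [22] are extracted by explicit sorting.
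- Competitive dynamics without mutation have been used to find maximal independent sets [24].
- Escape from unstable equilibria by noise is a standard theme [25], [26].

The new contributions are the link between a GA and the relaxation, and the analysis of the rounding that the GA performs on its own. All the statements needed are proved here, apart from standard inequalities.

## III. Bipartite Graphs

The following theorem is the main result.

**Theorem 1:** There is an absolute constant $c$ such that the following holds for every $\varepsilon\in(0,1]$, every $n\ge n_0(\varepsilon)$ and every bipartite graph with $n$ nodes and at least one edge. For both the static GA and the warm-up GA, with probability at least $1-2^{-n}$, one of the first $\mu$ generations contains at least $0.9\mu$ copies of a cover of size at most $(1+\varepsilon)\tau$. These generations take $\mu^2=n^{O(1/\varepsilon)}$ fitness evaluations.

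A maximum independent set of a bipartite graph has size $n-\tau\ge\tau$. This gives the following corollary.

**Corollary 1:** The complement of the cover in Theorem 1 is an independent set of at least $1-\varepsilon$ times the maximum size.

The proof has five parts. Part A replaces the population by a perturbed differential equation. Part B shows that the relaxation is solved approximately. Part C shows that an almost stationary state either describes a cover or is unstable. Part D bounds the size of that cover, and Part E shows that unstable states are left quickly. Only Part C uses that the graph is bipartite.

### A. Following the Population

For the warm-up GA, the generations are renumbered so that generation $p^{-1}$ becomes generation 0. For both variants, generation $k$ is placed at *time* $t=kp$. The warm-up thus ends at time $p^{-1/2}$. Only times $t\le p^{-0.9}$ are considered, and all of them fall within the first $\mu$ generations.

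For $J\subseteq V$, let $x^k_J$ be the fraction of individuals in generation $k$ that omit every node of $J$. Write $x^k_v$ for $x^k_{\{v\}}$, and let $x^k=(x_v^k)_{v\in V}$. For $x\in\mathbb R^V$ define

$$S_v=\sum_{u\in N(v)}x_u,\qquad F_v(x)=1-2x_v+x_v(1-x_v)(s-AS_v),$$

where $s$ has its current value. The sampling noise and its discounted sum are

$$m^k=x^{k+1}-\mathrm E[x^{k+1}\mid\text{generation }k],\qquad r^0=0,\qquad r^{k+1}=(1-p)r^k+m^k .$$

Let $z(t)$ be the piecewise linear path with $z(kp)=x^k-r^k$.

**Definition 1 (Regular Generation):** Let $\delta_k$ be the maximum of $|x^k_J-\prod_{v\in J}x^k_v|$ over all $J$ with $|J|\le3$. Generation $k$ is *regular* if $\delta_k\le p^{0.8}$ and $\|r^k\|\le p^{0.49}$.

**Lemma 1:** With probability at least $1-\exp(-p^{-0.01})$, all generations at times in $[0,p^{-0.9}]$ are regular. If generation $k$ is regular, then, conditional on the history,

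$$x^{k+1}=x^k+pF(x^k)+O^*(p^{1.8})+m^k, \tag{1}$$

$$\operatorname{Cov}(m^k)=p^2\Bigl(\operatorname{diag}\bigl(x^k_v(1-x^k_v)\bigr)+O^*(p^{0.8})\Bigr), \tag{2}$$

and for $kp<t<(k+1)p$,

$$\|z'(t)-F(z(t))\|\le p^{0.48}. \tag{3}$$

*Proof:* All fitness values are $1-O^*(p)$, and an offspring is mutated with probability at most $np$. Up to total variation distance $O^*(p)$, an offspring is therefore the crossover of two uniformly chosen parents. Such a child omits all of $J$ with probability

$$2^{-|J|}\sum_{J'\subseteq J}x^k_{J'}\,x^k_{J\setminus J'} .$$

Let $\delta_k^{(i)}$ be the maximum in Definition 1 restricted to $|J|=i$. The displayed probability equals $x_v^k$ for $J=\{v\}$. It differs from $\prod_{v\in J}x_v^k$ by at most $\delta_k^{(2)}/2$ for $|J|=2$, and by at most $\delta_k^{(3)}/4+3\delta_k^{(2)}/4$ for $|J|=3$.

By Hoeffding's inequality, each $x_J^{k+1}$ is within $p^{0.9}$ of its conditional mean, except with probability $2\exp(-2p^{-0.2})$. If no exception occurs for $|J|\le3$, then

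$$\delta^{(2)}_{k+1}\le\tfrac12\delta^{(2)}_k+O^*(p^{0.9}),\qquad \delta^{(3)}_{k+1}\le\tfrac14\delta^{(3)}_k+\tfrac34\delta^{(2)}_k+O^*(p^{0.9}).$$

The static GA starts with $\delta_0=0$. The warm-up GA has made $p^{-1}$ steps before generation 0. In both cases $\delta_k=O^*(p^{0.9})\le p^{0.8}$ for all $k\ge0$ under consideration.

Next, reveal the offspring one at a time. Then $r_v^k$ is a sum of martingale differences whose squared ranges add up to at most $\mu^{-1}\sum_{j\ge0}(1-p)^{2j}\le p$. By the Azuma–Hoeffding inequality, $|r_v^k|>p^{0.49}$ has probability at most $2\exp(-2p^{-0.02})$. A union bound proves the first statement.

Let $\xi_v$ indicate that an individual omits $v$. Selection changes the mean of $\xi_v$ by $\operatorname{Cov}(\xi_v,f)/\bar f$, where the covariance and the mean $\bar f=1-O^*(p)$ are taken over the population. Now

$$f=1-psn+ps\sum_u\xi_u-pA\sum_{uw\in E}\xi_u\xi_w .$$

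For independent bits, the covariance would be $px_v^k(1-x_v^k)(s-AS_v)$. It involves only moments of order at most three, so its true value differs from this by $O^*(p\delta_k)$. Crossover preserves the mean of $\xi_v$, and mutation maps a mean $x$ to $x+p(1-2x)$. This proves (1).

Equation (2) follows from the case $|J|\le2$ above, because the $\mu=p^{-2}$ offspring are independent. Finally, (1) shows that the slope of $z$ after time $kp$ is $F(x^k)+r^k+O^*(p^{0.8})$. On this segment $\|z(t)-x^k\|=O^*(p^{0.49})$, and the derivatives of $F$ are $O^*(1)$. This gives (3). ∎

From here to the end of Part D the arguments are deterministic. They concern times up to which all generations are regular.

For $x\in(0,1)^V$, put

$$y_{uv}=Ax_ux_v\quad(uv\in E),\qquad y(v)=\sum_{u\in N(v)}y_{uv}=Ax_vS_v,\qquad Y=\sum_{e\in E}y_e .$$

The number $y(v)$ is called the *load* of $v$. Define also

$$g(x)=2+sx-\frac1{1-x},\qquad D_v=y(v)-g(x_v),$$

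$$\Phi(x)=Y-\sum_v\ln\bigl(4x_v(1-x_v)\bigr)-s\sum_vx_v .$$

In the coordinates $\theta_v=\ln x_v$, direct calculation gives

$$\frac{\partial\Phi}{\partial\theta_v}=D_v,\qquad F_v=-(1-x_v)D_v . \tag{4}$$

Unless stated otherwise, these quantities are evaluated at $x=z(t)$.

**Lemma 2:** Both $z_v(t)$ and $1-z_v(t)$ are at least $\min(t/2,A^{-2})$. For almost all $t\ge2A^{-2}$,

$$D_v\theta_v'\le-\frac{F_v^2}{2z_v}+p^{0.95}. \tag{5}$$

Consequently, if $2A^{-2}\le t\le T$ and $s$ is constant between these times, then

$$\Phi(z(T))+\int_t^{T}\sum_v\frac{F_v^2}{2z_v}\le\Phi(z(t))+o(1). \tag{6}$$

*Proof:* The path starts in $[0,1]^V$. By (3), $z_v'\ge1/2$ when $z_v\le A^{-2}$, and $z_v'\le-1/2$ when $z_v\ge1-A^{-2}$. This proves the first statement.

Write $z_v'=F_v+\zeta_v$, where $|\zeta_v|\le p^{0.48}$. By (4),

$$D_v\theta_v'=-\frac{F_v(F_v+\zeta_v)}{z_v(1-z_v)}\le\frac{-F_v^2+\zeta_v^2}{2z_v(1-z_v)}\le-\frac{F_v^2}{2z_v}+A^2p^{0.96}.$$

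This gives (5). Summation and integration give (6), since $np^{0.95}p^{-0.9}=o(1)$. ∎

### B. Solving the Relaxation

Let $b=n^{-4}$ and

$$\Psi(x)=Y+\sum_v\ln^+(b/x_v).$$

This function measures the value of a fractional cover. Indeed, if $Y\le n^3$, then the terms $\ln^+(b/x_v)$ at the two ends of any edge add up to at least $(K-11)\ln n$.

**Definition 2 (Good Time):** A time $t_0\in[b,p^{-1/2}]$ is *good* if $s=50n$ from $t_0$ on, $z_v(t_0)\le3/4$ for all $v$, and

$$\Psi(z(t_0))\le(K+2)\,\tau\ln n .$$

The next two lemmas treat the two initializations.

**Lemma 3:** The static GA has a good time.

*Proof:* Let $t_1=n^{-3}$ and $\eta=n^{-3/2}$, and consider $0<t\le t_1$. Write

$$z_v'=a_v-(1-z_v)\,y(v).$$

By (3), $|a_v-1|\le\eta$ as long as $z_v\le2t_1$. Since $z(0)=0$, it follows that $z_v(t)\le(1+\eta)t\le\eta$ throughout. The functions

$$q_v(t)=\ln\frac{(1+\eta)t}{z_v(t)}$$

are thus nonnegative, and they are bounded by Lemma 2.

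From $z_v(t)\ge0$ one obtains $(1-\eta)\int_0^ty(v)\le(1+\eta)t$. Since $Y\le\sum_{v\in C^*}y(v)$, this yields

$$\int_0^tY\le(1+3\eta)\,\tau t. \tag{7}$$

Moreover $z_v'\ge1-\eta-y(v)$. Integrating this inequality, summing over $v$ and using (7) gives

$$\sum_v\Bigl(1+\eta-\frac{z_v}{t}\Bigr)\le2n\eta+\frac2t\int_0^tY=O(\tau). \tag{8}$$

The function $z_v(q_v+1)-(1+\eta)t$ tends to 0 as $t\to0$. It is nonpositive, because $q+1\le e^q$. Its derivative is $z_v'q_v-(1+\eta-z_v/t)$. Hence (8) implies $\int_0^{t_1}\sum_vz_v'q_v\le O(\tau t_1)$. Using $z_v'\ge1-\eta-y(v)$ once more,

$$(1-\eta)\int_0^{t_1}\sum_vq_v\le\int_0^{t_1}\sum_vy(v)q_v+O(\tau t_1). \tag{9}$$

The integrand on the right can be written as a sum over edges:

$$\sum_vy(v)q_v=\sum_ey_e\ln\frac{A(1+\eta)^2t^2}{y_e}\le Y\ln A+\sum_ey_e\ln\frac1{n^2y_e}\le Y\ln A+1 .$$

The last step uses $y\ln(1/(n^2y))\le n^{-2}$.

By (7) and (9), the average of $Y+\sum_vq_v$ over $[0,t_1]$ is at most $\tau\ln A+O(\tau)$. This function is nonnegative and $b=t_1/n$, so a bound of the same form holds for its average over $[b,t_1]$. On that interval $q_v\ge\ln^+(b/z_v)$. Some $t_0\in[b,t_1]$ is therefore good. ∎

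**Lemma 4:** For the warm-up GA, the time $t_0=p^{-1/2}$ is good.

*Proof:* In this proof $\Phi$ is taken with $s=0$. It is then convex in $\theta$, because $Y$ is a sum of exponentials of linear functions and $-\theta-\ln(1-e^\theta)$ is convex.

By Lemma 2, $\Phi=O^*(1)$ from time 1 on. Hence (6) gives a time $t\in[1,t_0]$ with $\|F\|=O^*(p^{1/4})$. By (4), also $\|D\|=O^*(p^{1/4})$ at that time.

Define $x^*$ by $x_v^*=1/(nA)$ for $v\in C^*$ and $x_v^*=1/2$ otherwise. There are at most $n\tau$ edges, and at $x^*$ each has $y_e\le1/n$. Thus $\Phi(x^*)\le\tau+(K+1)\tau\ln n$. Convexity gives

$$\Phi(z(t))\le\Phi(x^*)+\sum_vD_v\,(\theta_v-\ln x_v^*)\le\Phi(x^*)+o(1).$$

By (6), $\Phi(z(t_0))\le\Phi(x^*)+o(1)$ as well. Since $\ln^+(b/x)\le-\ln(4x(1-x))$, one has $\Psi\le\Phi$, which proves the bound on $\Psi$.

Finally, $F_v\le1-2z_v$ during the warm-up. So $z_v'\le-1/4$ whenever $z_v\ge3/4$, and therefore $z_v(t_0)\le3/4$. ∎

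Fix a good time $t_0$. From now on $s=50n$. Definition 2 gives $\Phi(z(t_0))\le\Psi(z(t_0))+n\ln(1/b)=O(n\log n)$, and $\Phi\ge Y-sn$ holds everywhere. Thus (6) implies, for all $t\ge t_0$,

$$Y(z(t))+\int_{t_0}^t\sum_v\frac{F_v^2}{2z_v}\le n^3 . \tag{10}$$

### C. Almost Stationary States

**Definition 3 (Settled State):** The path is *settled* on a cover $C$ at time $t$ if $z_w(t)\le6/A$ for all $w\in C$ and $z_v(t)\ge1-1/(19n)$ for all $v\notin C$.

**Lemma 5:** Let $t\ge t_0$ and $\|F(z(t))\|\le p^{0.4}$. Then at least one of the following holds.

1. The path is settled on a cover at time $t$.
2. The Jacobian of $F$ at $z(t)$ equals $M+O^*(p^{0.4})$, where the matrix $M$ has a real eigenvalue $\lambda$ with $1\le\lambda\le O^*(1)$.

*Proof:* By (4) and Lemma 2, $|D_v|\le A^2p^{0.4}\le1$ for all $v$. Let $P=\{v:z_v\ge1/2\}$, let $C$ be the set of nodes with a neighbor in $P$, and let $W=V\setminus(P\cup C)$.

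Take $w\in C$. Then $Az_w/2\le y(w)\le n^3$ by (10). Hence $z_w<1/s$, so $w\notin P$ and $P$ is independent. It also follows that $g(z_w)\le2$, so $y(w)\le3$ and

$$Az_w\le6\qquad(w\in C). \tag{11}$$

For $v\in P$, (11) gives $y(v)\le6n$ and therefore $g(z_v)\le6n+1$. Since $sz_v\ge25n$, this means $1/(1-z_v)\ge19n$. If $W$ is empty, the path is thus settled on the cover $C$.

Suppose that $W$ is not empty. The Hessian $H$ of $\Phi$ in the coordinates $\theta$ satisfies

$$h^{\mathsf T}Hh=\sum_{uv\in E}y_{uv}(h_u+h_v)^2-\sum_vz_vg'(z_v)h_v^2 .$$

Set $h_v=0$ outside $W$. For $v\in W$, set $h_v=1$ on one side of the bipartition and $h_v=-1$ on the other. Edges inside $W$ contribute nothing, and all edges leaving $W$ end in $C$. For $v\in W$ one has $g'(z_v)=s-(1-z_v)^{-2}\ge s-4$. With (11),

$$-h^{\mathsf T}Hh\ge(s-4-6n)\sum_{v\in W}z_v\ge\sum_v\frac{z_v}{1-z_v}h_v^2>0 . \tag{12}$$

By (4), the Jacobian of $F$ is $M+\operatorname{diag}(D_v)$, where

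$$M=-\operatorname{diag}(1-z_v)\,H\,\operatorname{diag}(1/z_v).$$

This matrix is similar to the symmetric matrix $-QHQ$, where $Q=\operatorname{diag}\bigl(\sqrt{(1-z_v)/z_v}\bigr)$. By (12), the Rayleigh quotient of $-QHQ$ at $Q^{-1}h$ is at least 1. The largest eigenvalue of $M$ is therefore at least 1. It is $O^*(1)$ because the entries of $M$ are. ∎

### D. The Cost of Rounding

Selection for small covers can increase $\Psi$. Inequality (6) does not control this increase well enough, because the term $s\sum_vx_v$ can change by an amount of order $n^2$. The next lemma instead charges each node only for its *last* passage through each frequency. These charges are then passed on to the nodes of the final cover. Each of them pays $O(\log n)$, with a constant that does not depend on $K$.

**Lemma 6:** If the path is settled on a cover $C$ at a time $T\ge t_0$, then

$$\Psi(z(T))\le\Psi(z(t_0))+15|C|\ln n+o(1), \tag{13}$$

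and $|C|\le(1+\varepsilon)\tau$.

*Proof:* All time integrals are over $[t_0,T]$. The proof has three steps.

*1) Reduction to last passages.* Define

$$\Gamma(x)=\int_b^x\frac{g(u)-\mathbf 1[u<b]}{u}\,du .$$

For $u<b$ the numerator lies in $[0,su]$, and $g\ge1$ on $[0,3/4]$. Hence $-sb\le\Gamma\le0$ on $(0,b]$, and $\Gamma$ is nondecreasing on $(0,3/4]$. Almost everywhere,

$$\frac{d}{dt}\Psi(z)=\sum_v\bigl(y(v)-\mathbf 1[z_v<b]\bigr)\theta_v'=\sum_v\Bigl(D_v\theta_v'+\frac d{dt}\Gamma(z_v)\Bigr). \tag{14}$$

Let

$$\hat z_v(t)=\max\Bigl(b,\ \min_{t\le t'\le T}z_v(t')\Bigr).$$

This function is continuous, piecewise linear and nondecreasing. On every interval where it increases strictly, it coincides with $z_v$. At almost all other times, (5) gives $D_v\theta_v'\le p^{0.95}$. Therefore

$$\int D_v\theta_v'\le\int y(v)\frac{\hat z_v'}{\hat z_v}-\Gamma(\hat z_v(T))+\Gamma(\hat z_v(t_0))+p^{0.05}.$$

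Since $\hat z_v(T)=\max(b,z_v(T))$, one has $\Gamma(z_v(T))\le\Gamma(\hat z_v(T))$. Since $\hat z_v(t_0)\le\max(b,z_v(t_0))\le3/4$, one has $\Gamma(\hat z_v(t_0))\le\Gamma(z_v(t_0))+sb$. As $n(sb+p^{0.05})=o(1)$, integration of (14) yields

$$\Psi(z(T))-\Psi(z(t_0))\le\int\sum_vy(v)\frac{\hat z_v'}{\hat z_v}+o(1). \tag{15}$$

*2) Charging the cover.* Put

$$R_w=b+\sum_{v\in N(w)}(\hat z_v-b).$$

This is a nondecreasing function with values in $[b,n]$. Because $\hat z_v=z_v$ wherever $\hat z_v'>0$, the integrand in (15) equals

$$\sum_vAS_v\hat z_v'=\sum_wAz_wR_w' .$$

If $v\in C$, then $z_v(T)<b$, so $\hat z_v$ is constant. A node outside $C$ has all its neighbors in $C$. Thus only nodes $w\in C$ contribute to the last sum.

Suppose that $R_w'>0$. Some neighbor $v$ of $w$ then has $z_v=\hat z_v$, and every other neighbor $u$ has $z_u\ge\hat z_u-b$. Hence $S_w\ge R_w$, and

$$Az_wR_w'=y(w)\frac{R_w'}{S_w}\le y(w)\frac{R_w'}{R_w}.$$

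For a fixed $w\in C$, the times with $y(w)\le3$ therefore contribute at most $3\ln(n/b)=15\ln n$.

*3) Times of high load.* It remains to consider the times with $y(w)>3$ and $R_w'>0$. At such a time $S_w\ge b$, so (10) gives $z_w=y(w)/(AS_w)\le n^7/A$. It follows that $g(z_w)\le2$, $D_w\ge1$ and $|F_w|\ge1/2$. Thus $F_w^2/(2z_w)\ge A/(8n^7)$. By (10), these times have total length at most $8n^{10}/A$.

At all times $y(w)\le n^3$ and $z_v'\le s$, so $R_w'/R_w\le ns/b=50n^6$. The times of high load therefore contribute at most $400n^{19}/A=o(1/n)$ for each $w$. This proves (13).

Finally, $\Psi(z(T))\ge|C|\ln(bA/6)\ge(K-5)|C|\ln n$. Together with (13) and Definition 2, this gives

$$|C|\le\frac{K+3}{K-20}\,\tau\le(1+\varepsilon)\tau . \qquad ∎$$

### E. Leaving Unstable States

On a symmetric graph such as $K_{a,a}$, the unperturbed differential equation started from the full cover never chooses a side. The choice is made by the noise of the finite population.

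Starting at time $p^{-1/2}$, divide the run into $p^{-0.85}$ consecutive *windows* of $p^{-1.01}$ generations each. They all end before time $p^{-0.9}$. A window is *active* if it contains a generation $k$ with $\|F(z(kp))\|>p^{0.4}$.

**Lemma 7:** Condition on a history that is regular up to and including the first generation of a window. Suppose that the path is not settled at that generation. Then, with probability at least $1/2$, the window is active or contains a generation that is not regular.

*Proof:* Let $k_0$ be the first generation of the window, and let $z^*=z(k_0p)$. It may be assumed that $\|F(z^*)\|\le p^{0.4}$. Take $M$ and $\lambda$ from Lemma 5, and let $\ell$ be a real left eigenvector for $\lambda$ of Euclidean length one.

Let $\kappa$ be the first generation $k\ge k_0$ that is not regular, or has $\|F(z(kp))\|>p^{0.4}$, or equals $k_0+p^{-1.01}$. Consider $k_0\le k<\kappa$. Up to this generation the path has moved with speed at most $2p^{0.4}$, by (3), for a time of at most $p^{-0.01}$. So $\|x^k-z^*\|\le3p^{0.39}$, and Taylor's formula gives

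$$F(x^k)=F(z^*)+M(x^k-z^*)+O^*(p^{0.78}).$$

Define

$$\omega_k=p^{-1/2}\,\ell\cdot\bigl(x^k-z^*+F(z^*)/\lambda\bigr).$$

For $k_0\le k<\kappa$, one has $\omega_k=O^*(p^{-0.11})$. By (1),

$$\omega_{k+1}-\omega_k=p\lambda\omega_k+O^*(p^{1.28})+\nu_k,\qquad \nu_k=p^{-1/2}\,\ell\cdot m^k .$$

Given the history, the first two terms are fixed and their sum is $O^*(p^{0.89})$. The variable $\nu_k$ has mean zero. By (2) and Lemma 2, its variance is $p\sigma_k^2$ with $A^{-3}\le\sigma_k^2\le1$. Since $m^k$ is an average of $p^{-2}$ independent, centered and bounded vectors, Hoeffding's inequality gives $\mathrm E|\nu_k|^3=O^*(p^{1.5})$.

The function $\Lambda(\omega)=\ln(1+\omega^2)$ has bounded first, second and third derivatives. Hence the conditional expectation of $\Lambda(\omega_{k+1})-\Lambda(\omega_k)$ is

$$p\left(\frac{2\lambda\omega_k^2}{1+\omega_k^2}+\sigma_k^2\,\frac{1-\omega_k^2}{(1+\omega_k^2)^2}\right)+O^*(p^{1.28}).$$

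Because $\lambda\ge1\ge\sigma_k^2$, the bracket is at least

$$\sigma_k^2\,\frac{1+\omega_k^2+2\omega_k^4}{(1+\omega_k^2)^2}\ge\frac{\sigma_k^2}2 .$$

So $\Lambda(\omega_k)$ has drift at least $p/(4A^3)$ before $\kappa$.

Since $x^k\in[0,1]^V$, the bound $0\le\Lambda(\omega_k)\le2\ln(1/p)\le A$ holds for every $k$. Optional stopping gives $\mathrm E[\kappa-k_0]\le4A^4/p\le p^{-1.01}/2$. Markov's inequality completes the proof. ∎

The lemmas can now be combined.

*Proof of Theorem 1:* First consider a run in which all generations are regular. By (3), the rate of change of $\|F(z(t))\|$ is $O^*(\|F\|+p^{0.48})$. Every active window therefore contains a time interval of length at least $A^{-O(1)}$ on which $\|F\|\ge p^{0.4}/2$. By (10), the integral of $\|F\|^2$ after $t_0$ is at most $2n^3$. Hence at most $O^*(p^{-0.8})$ windows are active.

Now consider an arbitrary run. Call a window a *success* if it is active, if the path is settled at its first generation, or if some generation up to its end is not regular. By Lemma 7, each window is a success with probability at least $1/2$, conditional on the past. By the Chernoff bound, at least $p^{-0.85}/3$ windows are successes, except with probability $\exp(-\Omega(p^{-0.85}))$.

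Together with Lemma 1, this shows that with probability at least $1-2^{-n}$ all generations are regular and there are more successes than active windows. In that case the path is settled on a cover $C$ at the first generation $k$ of some window. Lemma 6 gives $|C|\le(1+\varepsilon)\tau$. The fraction of individuals in generation $k$ that differ from $C$ is at most

$$\sum_{w\in C}x_w^k+\sum_{v\notin C}(1-x_v^k)\le\frac{6n}A+\frac1{19}+np^{0.49}<\frac1{10}. \qquad ∎$$

## IV. An Instance Class That Requires Crossover

The population in Theorem 1 is large, so one might suspect that its size alone explains the result. For arbitrary initial populations this is not the case. Consider the warm-up GA *without crossover*, in which each offspring is a mutated copy of one parent drawn in proportion to $f$. All parameters are unchanged.

The instance is the complete bipartite graph studied in [1], [5]. Its sides are $V_1$ and $V_2$, with $|V_1|=a=\lceil\sqrt n\,\rceil$ and $|V_2|=n-a$. The minimum cover is $V_1$.

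**Theorem 2:** Let the warm-up GA without crossover start with $\mu$ copies of $V_2$. With probability $1-2^{-\Omega(\sqrt n)}$, every cover produced in the first $2^{a/8}$ generations contains $V_2$, and so has approximation ratio at least $(1-o(1))\sqrt n$.

*Proof:* Generations are counted from the start of the run. For an individual, let $j$ be the number of nodes of $V_1$ that it omits. Call the individual *clean* if it contains $V_2$, and let $\psi$ be the indicator of this property. Set $\varphi=2^{-j}$ for clean individuals and $\varphi=2^{-j}/n$ for all others.

Write $\langle\cdot\rangle$ for the average over the current population. For a function $h$ on individuals, let $Lh(C)$ be $f(C)$ times the expected value of $h$ at a mutant of $C$. The expected value of $h$ at an offspring is then $\langle Lh\rangle/\langle f\rangle$.

Stop the process as soon as some individual has $j=0$ or $\langle\psi\rangle<1/2$. A cover with $j\ge1$ must contain $V_2$, so it suffices to show that stopping is unlikely. Consider a generation before the process stops.

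*1) Individuals with small $j$.* For a clean individual, $L\psi=f\cdot(1-p)^{n-a}$, which is nondecreasing in $j$. Let $\rho$ be its average over the clean individuals. Then $\rho\ge1-pn^3$. The two sides mutate independently, so a clean individual satisfies

$$L\varphi\le L\psi\cdot(1+2p)(1+p)^j(1-p/2)^{a-j}\,2^{-j}\le L\psi\cdot\bigl((1-p)2^{-j}+2^{-a/4}\bigr).$$

The second inequality follows by treating $j\le a/4$ and $j>a/4$ separately.

An individual that is not clean has an uncovered edge, and its mutant is clean with probability at most $p$. For such an individual,

$$L\varphi\le(1-pA)(1+p)^a(1+pn)\,\varphi\le(1-p)\rho\,\varphi .$$

Among the clean individuals, $L\psi$ and $2^{-j}$ are oppositely ordered. Chebyshev's sum inequality therefore gives

$$\langle L\varphi\rangle\le\rho\bigl((1-p)\langle\varphi\rangle+2^{-a/4}\langle\psi\rangle\bigr),\qquad\text{while}\qquad\langle L\psi\rangle\ge\rho\langle\psi\rangle. \tag{16}$$

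Let $Z_k=\mu\langle\varphi\rangle/(1+\mu\langle\psi\rangle)$ in generation $k$. Let $q=\langle L\psi\rangle/\langle f\rangle$ be the probability that an offspring is clean. A binomial variable $B$ with parameters $\mu-1$ and $q$ satisfies $\mathrm E[1/(1+B)]\le1/(\mu q)$. Apply this to each offspring, with $B$ counting the other clean offspring. With (16) and $\langle\psi\rangle\ge1/2$, the result is

$$\mathrm E[Z_{k+1}\mid\text{history}]\le\frac{\langle L\varphi\rangle}{\langle L\psi\rangle}\le(1-p)\Bigl(1+\frac2\mu\Bigr)Z_k+2^{-a/4}\le Z_k+2^{-a/4}.$$

Since $Z_0\le2^{-a}$, the stopped process has $\mathrm EZ_k\le(k+1)2^{-a/4}$. An individual with $j=0$ forces $Z_k\ge1/(n(\mu+1))$. The probability of stopping for this reason by generation $k$ is thus at most $(k+1)\,n(\mu+1)\,2^{-a/4}$.

*2) The clean fraction.* Since $\langle f\rangle\le1-pA(1-\langle\psi\rangle)$, (16) gives $q\ge\langle\psi\rangle+p$ if $\langle\psi\rangle\le3/4$. Otherwise it gives $q\ge3/4-pn^3$.

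Let $X_k=\exp(-\langle\psi\rangle/p)$ in generation $k$. Hoeffding's lemma and $\mu p^2=1$ imply

$$\mathrm E[X_{k+1}\mid\text{history}]\le e^{-q/p+1/8}\le X_k+e^{-0.7/p}.$$

By Markov's inequality, the probability of stopping with $\langle\psi\rangle<1/2$ by generation $k$ is at most $(k+1)e^{-0.2/p}$.

For $k\le2^{a/8}$, both stopping probabilities are $2^{-\Omega(\sqrt n)}$. ∎

## V. Conclusion

With polynomial parameters that depend only on $n$ and $\varepsilon$, the simple GA finds $(1+\varepsilon)$-approximate vertex covers of all large bipartite graphs. This includes the instance class $B_{h,l}$, on which RLS and the (1+1)-EA stay near ratio two from the same full cover start [1]. It also includes the bipartite graphs on which simulated annealing fails to approximate the maximum independent set [3].

The usual account of crossover is that it joins good parts of different solutions. Here it has a different role. It allows the population to store a fractional solution, on which the search problem is close to convex until the rounding begins.

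Three questions remain open. The first is how far the population can be reduced and the mutation rate increased. The second is whether a standard GA can find exact minimum covers of bipartite graphs in polynomial time. The third concerns Theorem 2, which treats one parameter setting and a chosen initial population. A lower bound for mutation-only populations with arbitrary parameters and a natural start would complete the comparison.

## References

[1] P. S. Oliveto, J. He, and X. Yao, "Analysis of the (1+1)-EA for finding approximate solutions to vertex cover problems," *IEEE Trans. Evol. Comput.*, vol. 13, no. 5, pp. 1006–1029, 2009.

[2] S. Khuri and T. Bäck, "An evolutionary heuristic for the minimum vertex cover problem," in *Proc. KI-94 Workshop Genetic Algorithms Within Framework Evol. Comput.*, 1994, pp. 86–90.

[3] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, "Time lower bounds for the Metropolis process and simulated annealing," arXiv:2312.13554, 2023, Theorem 1.3.

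[4] D. E. Goldberg, *Genetic Algorithms in Search, Optimization, and Machine Learning*. Addison-Wesley, 1989.

[5] T. Friedrich, J. He, N. Hebbinghaus, F. Neumann, and C. Witt, "Approximating covering problems by randomized search heuristics using multi-objective models," *Evol. Comput.*, vol. 18, no. 4, 2010.

[6] N. Veldt, "Growing a random maximal independent set produces a 2-approximate vertex cover," arXiv:2209.04673, 2022.

[7] T. Jansen, P. S. Oliveto, and C. Zarges, "Approximating vertex cover using edge-based representations," in *Proc. FOGA*, 2013.

[8] S. Kratsch and F. Neumann, "Fixed-parameter evolutionary algorithms and the vertex cover problem," *Algorithmica*, vol. 65, 2013.

[9] J. Kearney, F. Neumann, and A. M. Sutton, "Fixed-parameter tractability of the (1+1) evolutionary algorithm on random planted vertex covers," in *Proc. FOGA*, 2023.

[10] O. Giel and I. Wegener, "Evolutionary algorithms and the maximum matching problem," in *Proc. STACS*, 2003, pp. 415–426.

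[11] P. S. Oliveto, J. He, and X. Yao, "Analysis of population-based evolutionary algorithms for the vertex cover problem," in *Proc. CEC*, 2008.

[12] F. Neumann, P. S. Oliveto, G. Rudolph, and D. Sudholt, "On the effectiveness of crossover for migration in parallel evolutionary algorithms," in *Proc. GECCO*, 2011.

[13] T. Jansen and I. Wegener, "The analysis of evolutionary algorithms—A proof that crossover really can help," *Algorithmica*, vol. 34, pp. 47–66, 2002.

[14] D. Sudholt, "Crossover is provably essential for the Ising model on trees," in *Proc. GECCO*, 2005.

[15] B. Doerr, E. Happ, and C. Klein, "Crossover can provably be useful in evolutionary computation," *Theor. Comput. Sci.*, vol. 425, 2012.

[16] A. M. Sutton, "Fixed-parameter tractability of crossover: Steady-state GAs on the closest string problem," *Algorithmica*, vol. 83, 2021.

[17] T. Nagylaki, "The evolution of multilocus systems under weak selection," *Genetics*, vol. 134, 1993.

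[18] S. Wright, "The distribution of gene frequencies in populations," *Proc. Nat. Acad. Sci.*, vol. 23, 1937.

[19] H. Mühlenbein and T. Mahnig, "Evolutionary computation and Wright's equation," *Theor. Comput. Sci.*, vol. 287, 2002.

[20] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani, "Algorithms, games, and evolution," *Proc. Nat. Acad. Sci.*, vol. 111, 2014.

[21] N. Linial, A. Samorodnitsky, and A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," *Combinatorica*, vol. 20, 2000.

[22] K. Hayashi, H. Hirai, and K. Sakabe, "Finding Hall blockers by matrix scaling," arXiv:2204.07425, 2022.

[23] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni, "Proportional allocation: Simple, distributed, and diverse matching with high entropy," in *Proc. ICML*, 2018.

[24] N. Mooij and I. Kryven, "Finding large independent sets in networks using competitive dynamics," arXiv:2409.01336, 2024.

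[25] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[26] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points—Online stochastic gradient for tensor decomposition," in *Proc. COLT*, 2015.
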